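\documentclass[12pt]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{example}[lemma]{Example}

\begin{document}
\title{A Tight Time--Approximation Trade-off for the Minimum Submodular Cost Partial Multi-Cover Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well {\em minimum submodular cost partial multi-cover} (SCPMC) can be approximated when the covering target may not be relaxed.

In SCPMC, each of $n$ elements has a profit and a covering requirement $r_e$. One looks for a cheapest sub-collection of sets, under a submodular cost given by a value oracle, whose fully covered elements carry a prescribed share of the profit. Let $d=\max_e(f_e-r_e+1)$, where $f_e$ is the number of sets containing $e$, and let $z$ be the number of elements left out by an optimal solution. For $z=0$, ratio $d$ is achievable. We ask how large $z$ can be before this ratio is lost, and what happens afterwards.

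Fix $\varepsilon>0$. We show that, up to polynomial factors, ratio $\alpha$ takes time $2^{\Theta(dz/\alpha^2)}$ if $\alpha\geq(1+\varepsilon)d$, and time $2^{\Theta(dn/\alpha^2)}$ if $1+\varepsilon\leq\alpha\leq(1-\varepsilon)d$. The algorithms are randomized and allow arbitrary profits, arbitrary requirements and non-monotone costs. The lower bounds are unconditional and hold for all $z\leq n/2$. In particular, ratio $O(d)$ is achievable in polynomial time exactly when $z=O(d\log(dn))$, and beyond this point the optimal ratio is $\Theta(\sqrt{dz/\log(dn)})$.
\end{abstract}

\section{Introduction}

Three extensions of {\em Set Cover} have long been studied separately. In {\em multi-cover}, an element $e$ is fully covered only when it lies in $r_e$ chosen sets. In {\em partial cover}, some elements may be given up; we call them {\em outliers}. In {\em submodular cost cover}, the cost of a sub-collection is a submodular function. Shi, Zhang and Du \cite{SZD} put the three together in the {\em minimum submodular cost partial multi-cover} problem (SCPMC), where the fully covered elements must carry a fraction $q$ of the total profit.

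To explain why the combination is difficult, they recall a ``shock wave'' observed in \cite{RSZ}: a local ratio algorithm has a small ratio at $q=1$, but its guarantee jumps to $O(n)$ once $q$ is slightly smaller. Their own algorithm avoids the jump by covering only a fraction $q-\varepsilon$.

In this paper we ask whether the shock wave belongs to the problem itself. {\em If the target has to be met, how many outliers can be allowed before the ratio of full covering is lost, and how fast does the ratio grow after that?} We answer both parts up to constant factors.

Throughout, $n$ is the number of elements, $f_e$ is the number of sets containing $e$, $f=\max_ef_e$, and $z$ bounds the number of outliers of an optimal solution. The parameter that governs the answer is
$$d=\max_e\,(f_e-r_e+1).$$

\subsection{Related Work}

For full covering with submodular costs, Iwata and Nagano \cite{IN} and Koufogiannakis and Young \cite{KY} obtained ratio $f$. An element is fully covered if and only if any $f_e-r_e+1$ of its sets include a chosen one, so these methods also yield ratio $d$; see \cite{PSW} for linear costs. For vertex cover, ratio $2$ is optimal in the value oracle model \cite{GKTW,IN}.

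For partial multi-cover with linear costs and unit profits, Ran {\em et al.} \cite{RSTZ} obtained a ratio of at most $b+\sqrt{nb}$, where $b=\max_e\binom{f}{r_e}$. Note that $d\leq b$, and that $b$ can be exponential in $d$. Ratio $O(\sqrt n\log n)$ was obtained in \cite{RZTD}, and bicriteria algorithms in \cite{RZTD,SRZ}. The case of $d=1$ and unit costs is Minimum $k$-Union, which admits ratio $O(n^{1/4+\varepsilon})$ \cite{CDM}.

For partial covering with submodular costs, the closest work is that of Svitkina and Fleischer \cite{SF} on minimizing a submodular function over sets of size at least $k$. This is SCPMC with singleton sets, $f=1$ and unit profits. They obtained ratio $5\sqrt{n/\ln n}$ with a set of size at least $k/2$, and proved that this order is optimal. When all requirements are one, SCPMC is a case of submodular cost submodular cover, for which Iyer and Bilmes \cite{IB}, using \cite{GHIM}, obtained a ratio equal to the square root of the number of sets up to logarithmic factors.

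For SCPMC in general, the only algorithm we know of is that of \cite{SZD}. For fixed $q$, monotone costs and bounded requirements, it covers a fraction $q-\varepsilon$ at ratio $O(b/\varepsilon)$. Tight trade-offs between time and ratio have been studied for cardinality objectives in other oracle models \cite{EKMNS}.

\subsection{Our Contribution}

Fix $\varepsilon>0$. We prove that, up to polynomial factors, the time needed to find a feasible solution of SCPMC within ratio $\alpha$ is
$$
\begin{cases}
2^{\Theta(dn/\alpha^2)} & \text{if } 1+\varepsilon\leq\alpha\leq(1-\varepsilon)d,\\
2^{\Theta(dz/\alpha^2)} & \text{if } \alpha\geq(1+\varepsilon)d.
\end{cases}
$$
The upper bounds (Theorems \ref{th:n} and \ref{th:z}) need neither monotone costs nor bounded requirements. The lower bounds (Theorem \ref{th:lower}) count oracle queries. They hold for every $z\leq n/2$, even with unit profits and monotone costs.

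Consequently, with $\Lambda=\log(2dn)$, the optimal ratio in polynomial time is
$$
\Theta\left(\min\left\{d+\sqrt{dz/\Lambda},\ \sqrt{dn/\Lambda}\right\}\right)
$$
(Corollary \ref{cor:poly}). So the loss is real, but gradual. Ratio $(1+\varepsilon)d$ survives for $O(d\Lambda)$ outliers, and afterwards the ratio grows like $\sqrt z$. Compared with the ratio $b+\sqrt{nb}$ for linear costs, $b$ is replaced by $d$, and $n$ by $z/\Lambda$.

Several tools are borrowed. Repeating a sample until it overlaps the optimum unusually well, and then minimizing a submodular function on it, is the method of \cite{SF}. The lower bounds use the hidden-set functions of \cite{GHIM,SF}. The passage from $n$ to $z$ uses the primal-dual method of \cite{IN}, with dual variables capped as in \cite{CKMN}. We also use color coding \cite{AYZ}.

The main work is the algorithm of Section \ref{sec:alg}. It has to cope with the all-or-nothing nature of multi-cover stressed in \cite{SRZ}: cheap sets may lead to elements that can never be completed cheaply. We buy tentatively, and show that each failed attempt identifies a group of elements that is almost disjoint from those covered by the optimum.

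Section \ref{sec:pre} fixes notation. Section \ref{sec:alg} gives the bound in terms of $n$, and Section \ref{sec:z} the bound in terms of $z$. Section \ref{sec:lower} proves the lower bounds, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\begin{definition}[SCPMC]
{\rm We are given a set $E$ of $n$ elements and a collection $\mathcal S$ of subsets of $E$, with repetitions allowed. Element $e$ has a profit $p_e>0$ and an integer requirement $1\leq r_e\leq f_e$. We are also given $q\in(0,1]$ and a value oracle for a nonnegative function $\rho_0$ on $2^{\mathcal S}$ which is {\em submodular}, that is, $\rho_0(\mathcal A)+\rho_0(\mathcal B)\geq\rho_0(\mathcal A\cup\mathcal B)+\rho_0(\mathcal A\cap\mathcal B)$. A sub-collection {\em fully covers} $e$ if at least $r_e$ of its sets contain $e$. It is {\em feasible} if the fully covered elements have total profit at least $Q=q\sum_ep_e$. The goal is a feasible sub-collection of minimum cost.}
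\end{definition}

Put $d_e=f_e-r_e+1$. The integer $z$ is any given bound on the number of elements not fully covered by some optimal solution. For unit profits one can take $z=\lfloor(1-q)n\rfloor$. Oracle values are integers, and $N$ is the input length, including the length of one oracle value. The notation $O^*$ hides factors polynomial in $N$. Logarithms are to base $2$, and $a(X)=\sum_{i\in X}a_i$ for a vector $a$.

\begin{theorem}[\cite{GLS,Lov}]\label{th:lov}
A submodular function $\rho$ on $2^I$ can be minimized in polynomial time. If $\rho(\emptyset)=0$, its Lov\'asz extension
$$\hat\rho(x)=\int_0^1\rho(\{i: x_i\geq\theta\})\,d\theta,\qquad x\in[0,1]^I,$$
is convex, and the sum of $\hat\rho$ and a linear function can be minimized in polynomial time subject to explicitly given linear constraints.
\end{theorem}

We first put the instance in a convenient form. As in \cite{IN}, the function $\gamma(\mathcal A)=\min\{\rho_0(\mathcal B):\mathcal A\subseteq\mathcal B\subseteq\mathcal S\}$ is monotone, submodular and computable in polynomial time. An {\em item} is a pair $(e,S)$ with $e\in S$. Let $I_e$ be the set of items of $e$, and let $I$ be the disjoint union of the sets $I_e$. For $A\subseteq I$, let $\mathcal S(A)$ consist of the sets occurring in $A$, and put
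$$\rho(A)=\gamma(\mathcal S(A))-\gamma(\emptyset).$$
Then $\rho$ is monotone and $\rho(\emptyset)=0$. Since $\mathcal S(A\cup B)=\mathcal S(A)\cup\mathcal S(B)$ and $\mathcal S(A\cap B)\subseteq\mathcal S(A)\cap\mathcal S(B)$, it is also submodular, and hence subadditive.

We say that $A$ {\em covers} $e$ if $|A\cap I_e|\geq r_e$, or equivalently if $|I_e\setminus A|\leq d_e-1$. Let $\mathcal C(A)$ be the set of covered elements, and call $A$ feasible if $p(\mathcal C(A))\geq Q$. A feasible $A$ yields a feasible sub-collection of cost $\rho(A)+\gamma(\emptyset)$. Conversely, the items of an optimal sub-collection form a feasible set $O$ which covers the same elements, and $\rho(O)+\gamma(\emptyset)$ is at most the optimal cost. So it suffices to find a feasible $A$ with $\rho(A)\leq\alpha\rho(O)$. We write $K=\mathcal C(O)$, with $O$ chosen so that $|E\setminus K|\leq z$.

\medskip
{\bf (Assumption)} The cost is scaled so that $1/2\leq\rho(O)\leq1$.
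\medskip

This loses no generality. Let $\tau\geq0$ be least such that $\{i:\rho(\{i\})\leq\tau\}$ is feasible. If $\tau=0$, this set is optimal. Otherwise $\tau\leq\rho(O)\leq|I|\tau$, so we try $O(\log N)$ scales, cut off each run at the claimed time bound, and keep the cheapest feasible output.

Call $B\subseteq I$ {\em $\pi$-cheap} if $\rho(B)<\pi|B|$. By Theorem \ref{th:lov}, we can find a $\pi$-cheap subset of a given set $X$ whenever there is one. Since $\rho(X\cap O)\leq 1$,
\begin{equation}\label{eq:cheap}
|X\cap O|>1/\pi\quad\Longrightarrow\quad X\text{ has a $\pi$-cheap subset.}
\end{equation}
The next lemma bounds from below the chance that a sample has such a large overlap.

\begin{lemma}\label{lem:luck}
Let $\xi_i$ be independent $0$--$1$ variables with means $\phi_i>0$, and let $a_i$ be positive integers. Suppose that $\ell>0$ and $\Gamma\geq1$ satisfy $\Gamma\phi_i\leq1$ for all $i$, and $\Gamma\sum_ia_i\phi_i\geq4\ell$. Then
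$$\Pr\Big[\sum_ia_i\xi_i>\ell\Big]\geq\min\Big\{\min_i\phi_i,\ \tfrac12\Gamma^{-2\ell}\Big\}.$$
\end{lemma}
\begin{proof}
The claim is clear if some $a_i>\ell$, so assume $1\leq a_i\leq\ell$ for all $i$. Write $\xi_i=\xi_i'\xi_i''$ with independent $0$--$1$ factors of means $\Gamma\phi_i$ and $1/\Gamma$. The sum $\sum_ia_i\xi_i'$ has mean $M\geq4\ell$ and variance at most $\ell M$. By Chebyshev's inequality, it is at most $\ell$ with probability at most $\ell M/(M-\ell)^2\leq4/9$. When it exceeds $\ell$, some set of at most $\lfloor\ell\rfloor+1\leq2\ell$ of its terms already does. All these terms have $\xi_i''=1$ with probability at least $\Gamma^{-2\ell}$.
\end{proof}

\section{Approximation Algorithm for SCPMC}\label{sec:alg}

It is tempting to buy cheap subsets repeatedly until the target is met. When all requirements are one, any item of an uncovered element is progress. With larger requirements this fails.

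\begin{example}
{\rm Let $n=k^2$ elements have unit profit and $r_e=f_e=2$, and let $Q=k$. The cost is linear. For $k$ of the elements, both items cost $1/(2k)$. For the others, one item costs $1/(4k)$ and the other costs $1$. The optimum is $1$. Buying the cheapest items first spends $(k-1)/4$ without covering anything, and completing $k$ of these half-covered elements costs $k$ more.}
\end{example}

So we need to be able to take purchases back, and to learn from doing so. Fix a positive integer $\beta$ and put
$$L=dn/\beta^2.$$
We shall find a feasible set of cost $O(\beta)$ in time $O^*(2^{O(L)})$. We may assume $\beta\leq\sqrt{dn}$, because $\beta=\lfloor\sqrt{dn}\rfloor$ already gives polynomial time.

For a set $A$ of items already bought, the {\em residual requirement} and the {\em weight} of $e$ are
$$t_e(A)=\max\{0,r_e-|A\cap I_e|\},\qquad w_e(A)=\min\{t_e(A),d\}.$$
Call $e$ {\em big} if $t_e(A)>d$, and {\em small} if $1\leq t_e(A)\leq d$. For a small element, $I_e\setminus A$ has $t_e(A)+d_e-1<2d$ items. If $e\in K$, at least $t_e(A)$ of them lie in $O$.

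Every random experiment that we rely on succeeds with probability at least $2^{-13L}/(4dn)$, conditionally on the past. It is repeated up to
$$T=\lceil4dnN2^{13L}\rceil$$
times, so all repetitions miss with probability at most $\exp(-N)$. The analysis relies on only polynomially many such searches. With high probability none of them misses, and the lemmas below are stated on this event.

\subsection{Convex Relaxation and Random Patterns}

A {\em pattern} is a family of item sets, called {\em groups}, where each group $G$ has an integer {\em allowance} $\sigma_G\geq0$. A set $B$ {\em fits} the pattern if $|G\setminus B|\leq\sigma_G$ for every group. It {\em nearly fits} if $|G\setminus B|\leq\max\{0,2\sigma_G-1\}$ for every group. For allowances $0$ and $1$ the two notions agree.

\begin{lemma}\label{lem:cp}
Let $\mathcal G_e$ $(e\in Y)$ be patterns with prices $\pi_e>0$, all groups being pairwise disjoint. There is a polynomial-time procedure that either fails, or returns a nonempty $C\subseteq Y$ and a subset $B$ of the union of the groups such that $\rho(B)\leq2\pi(C)$ and $B$ nearly fits $\mathcal G_e$ for all $e\in C$. It does not fail if the patterns fitted by $O$ have total price greater than $1$.
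\end{lemma}
\begin{proof}
Solve the following program over $x\in[0,1]^I$ and $y\in[0,1]^Y$, with $x_i=0$ for items in no group:
\begin{align*}
\min\quad&\hat\rho(x)-\sum_{e\in Y}\pi_ey_e\\
s.t.\quad&x_i\leq y_e&&\text{for } i\in G\in\mathcal G_e,\\
&\sum_{i\in G}(y_e-x_i)\leq\sigma_Gy_e&&\text{for } G\in\mathcal G_e.
\end{align*}
Fail if the minimum is nonnegative. One feasible point lets $y$ indicate the patterns fitted by $O$, and lets $x$ indicate the items of $O$ in their groups. It has $\hat\rho(x)\leq1$, which proves the last claim.

Suppose $(x,y)$ has negative value. For $\theta\in(0,1]$ put $C_\theta=\{e:y_e\geq\theta\}$ and $B_\theta=\{i:x_i\geq\theta/2\}$. Then
$$\int_0^1\rho(B_\theta)\,d\theta\leq2\hat\rho(x)<2\sum_e\pi_ey_e=\int_0^12\pi(C_\theta)\,d\theta.$$
So one of the polynomially many distinct pairs has $\rho(B_\theta)<2\pi(C_\theta)$, and then $C_\theta\neq\emptyset$. Let $e\in C_\theta$ and $G\in\mathcal G_e$. Each $i\in G\setminus B_\theta$ has $y_e-x_i>y_e/2$. Hence $G\setminus B_\theta$ is empty or has fewer than $2\sigma_G$ items.
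\end{proof}

We use two kinds of patterns for an element $e$ not covered by $A$. The {\em plain pattern} has the single group $I_e$ with allowance $d_e-1$. It is fitted by $O$ if $e\in K$. If $B$ nearly fits it, then $t_e(B)\leq d$, so $e$ is not big once $B$ is bought.

The {\em random pattern} is defined as follows.
\begin{itemize}
\item If $e$ is small, its only group is a uniformly random $t_e(A)$-subset of $I_e\setminus A$, with allowance $0$.
\item If $e$ is big and $d_e=1$, its only group is $I_e$, with allowance $0$.
\item If $e$ is big and $d_e\geq2$, the items of $I_e$ are thrown independently and uniformly into $d_e-1$ groups, each with allowance $1$.
\end{itemize}
In each case, if $B$ nearly fits the random pattern, then $A\cup B$ covers $e$. Put $H(0)=0$ and, for $1\leq t\leq d$,
\begin{equation}\label{eq:H}
H(t)=\sum_{i=1}^t\log\frac{2d}{i}=\log\frac{(2d)^t}{t!}\leq t\log\frac{6d}{t}.
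\end{equation}
The function $H$ is increasing. For $e\in K$,
\begin{equation}\label{eq:fit}
\Pr[O\text{ fits the random pattern of }e]\geq2^{-H(w_e(A))}.
\end{equation}
In the first case this follows by drawing the items one at a time, and the second case is trivial. In the third, the at most $a=d_e-1$ items of $I_e\setminus O$ fall into distinct groups with probability at least $a!/a^a\geq d!/d^d\geq2^{-H(d)}$.

\begin{lemma}\label{lem:finish}
Let $Y$ be a set of elements not covered by $A$, with prices $\pi_e\geq H(w_e(A))/L$. There is a procedure running in time $O^*(T)$ that either fails, or returns a nonempty $C\subseteq Y$ and a set $B\subseteq\bigcup_{e\in Y}I_e$ such that $A\cup B$ covers $C$ and $\rho(B)\leq6\pi(C)$. It does not fail if $\pi(K\cap Y)>1$.
\end{lemma}
\begin{proof}
First try to cover each element with $\pi_e>1$ on its own. If $e$ is big, apply Lemma \ref{lem:cp} to its plain pattern with price $2$, which costs at most $4$. Then, while the residual requirement $t\leq d$ is positive, let $s\leq t$ be least such that $H(t)-H(t-s)\geq L$, or let $s=t$ if there is no such value. Draw up to $T$ random $s$-subsets of the unbought items of $I_e$, and buy one of cost at most $1$. If a step fails, abandon $e$.

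At most $1+H(w_e(A))/L\leq1+\pi_e$ such subsets are bought. So a completed attempt costs at most $5+\pi_e\leq6\pi_e$, and we return $C=\{e\}$. If $e\in K$, each draw lies in $O$ with probability at least $2^{H(t-s)-H(t)}\geq2^{-L}/(2d)$, and so the attempt is completed.

If no attempt is completed, repeat the following $T$ times: draw independent random patterns for all $e\in Y$, apply Lemma \ref{lem:cp}, and return its output if it has one. Suppose $\pi(K\cap Y)>1$. At this point every $e\in K\cap Y$ has $\pi_e\leq1$, so some $J\subseteq K\cap Y$ has $1<\pi(J)\leq2$. By \eqref{eq:fit}, $O$ fits all patterns of $J$ with probability at least $2^{-L\pi(J)}\geq2^{-2L}$, and then Lemma \ref{lem:cp} succeeds.
\end{proof}

\subsection{Sampling Algorithm}

The algorithm runs through scales $h=64,128,256,\ldots$, with parameters
\begin{equation}\label{eq:par}
W=\frac{dn}{\beta h^2},\qquad\ell=\frac Lh,\qquad\mu=\frac{W^2}{dn}=\frac L{h^4}.
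\end{equation}
These always refer to the current $h$. Call $A$ {\em $h$-good} if there is a set $K_h\subseteq K$ with
$$p(\mathcal C(A)\cup K_h)\geq Q\qquad\text{and}\qquad\sum_{e\in K_h}w_e(A)\leq W.$$
Algorithm \ref{alg:main} first finds a $64$-good set. Each phase then turns an $h$-good set into a $2h$-good one at cost $O(W/\ell)=O(\beta/h)$. When $W$ is small enough, it finishes by enumeration.

\begin{algorithm}[htbp]
\caption{Algorithm for SCPMC}\label{alg:main}
{\bf Input:} An instance in item form and a positive integer $\beta$.

{\bf Output:} A feasible set of items.
\begin{algorithmic}[1]
\STATE $A\leftarrow\emptyset$, $h\leftarrow64$.
\STATE While Lemma \ref{lem:cp}, applied to the plain patterns of the big elements with price $2d/W$ each, returns $(C,B)$, add $B$ to $A$.\label{l:big}
\STATE Let $X$ be the union of $I_e\setminus A$ over all small $e$. While $X\setminus A$ has a $(2/W)$-cheap subset, add such a subset to $A$.\label{l:small}
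\WHILE{$h\leq\beta/32$}
\STATE $w_e\leftarrow w_e(A)$ for all $e$; $D\leftarrow\emptyset$; $B\leftarrow\emptyset$.
\STATE List the elements with $1\leq w_e\leq W$ as $e_1,\ldots,e_\nu$ by nonincreasing $p_e/w_e$. Put $U_i=\{e_1,\ldots,e_i\}$.
\FOR{$i=1$ to $\nu$}
\STATE While $w(D)<W$ and {\sc Batch}$(U_i\setminus D)$ returns $(C,B')$, add $C$ to $D$ and $B'$ to $B$.
\ENDFOR
\STATE $A\leftarrow A\cup B$, $h\leftarrow2h$.
\ENDWHILE
\STATE For each $Y\subseteq E\setminus\mathcal C(A)$ with $|Y|\leq W$ and $p(\mathcal C(A)\cup Y)\geq Q$, repeat $T$ times: draw random patterns for $Y$, merge them into one pattern of price $2$, and apply Lemma \ref{lem:cp}. If it returns a set $B$, output $A\cup B$ and stop.\label{l:last}
\end{algorithmic}
\end{algorithm}

During a phase, $A$, $h$ and the weights $w_e$ are frozen. Let $A'\supseteq A$, and let $e$ be an element not covered by $A'$. Call $e$ {\em easy at $A'$} if $H(w_e(A'))\leq hw_e$, and {\em hard at $A'$} otherwise. The easy elements are those to which Lemma \ref{lem:finish} applies with price $w_e/\ell$. As $A'$ grows, an easy element stays easy until it is covered.

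Big elements are easy by \eqref{eq:H}, so a hard element has $1\leq t_e(A')\leq w_e$. Its {\em level} is the integer $j\geq0$ with $4^j\leq w_e/t_e(A')<4^{j+1}$. Writing $t=t_e(A')$, we have $t\log(6d/t)>hw_e\geq h4^jt$. Thus
\begin{equation}\label{eq:hard}
t_e(A')/d<6\cdot2^{-h4^j}\qquad\text{for a hard element of level }j.
\end{equation}

Procedure {\sc Batch} looks for some elements that can be covered at cost $O(1/\ell)$ per unit of weight. Easy elements are sampled. Hard elements are handed to {\sc Trial}, which pays more per item as an element nears completion. If a trial covers too little, its purchases are discarded, and the uncovered elements receive {\em strikes}.

\begin{algorithm}[htbp]
\caption{{\sc Batch}$(U)$}
{\bf Input:} A set $U$ of elements with $1\leq w_e\leq W$.
\begin{algorithmic}[1]
\STATE Split $U$ into the elements $U_{\rm easy}$ easy at $A$ and $U_{\rm hard}$ hard at $A$.
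\STATE Repeat $T$ times: form $Y$ by taking each $e\in U_{\rm easy}$ independently with probability $W/(dn)$. If $w(Y)\leq4W$, apply Lemma \ref{lem:finish} to $Y$ with prices $w_e/\ell$, and return its output if it has one.\label{l:easy}
\STATE $s_e\leftarrow0$ for all $e\in U_{\rm hard}$. Call such an element {\em alive} while $s_e<d$.
\WHILE{the alive elements have total weight at least $W/16$}
\STATE Choose a set $Y$ of alive elements with $W/16\leq w(Y)\leq2W$.
\STATE $A'\leftarrow$ {\sc Trial}$(Y)$, $Z\leftarrow Y\setminus\mathcal C(A')$.
\STATE If $w(Z)\leq w(Y)/2$, return $(Y\setminus Z,\ A'\setminus A)$.
\STATE $s_e\leftarrow s_e+w_e$ for all $e\in Z$.
\ENDWHILE
\STATE Fail.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[htbp]
\caption{{\sc Trial}$(Y)$}
{\bf Input:} A set $Y$ of elements hard at $A$.
\begin{algorithmic}[1]
\STATE $A'\leftarrow A$.
\FOR{stage $j=0$ to $\lfloor\log_4d\rfloor$}
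\REPEAT
\STATE For each $e\in Y$ that is hard of level $j$ at $A'$, independently draw a uniformly random $t_e(A')$-subset $X_e$ of $I_e\setminus A'$.
\STATE If $X=\bigcup_eX_e$ has a $(2^j/\ell)$-cheap subset, add one to $A'$.
\UNTIL{$T$ consecutive rounds have added nothing}
\ENDFOR
\STATE While Lemma \ref{lem:finish}, applied to $A'$ and the elements of $Y$ easy at $A'$ with prices $w_e/\ell$, returns $(C,B)$, add $B$ to $A'$.\label{l:fin}
\STATE Return $A'$.
\end{algorithmic}
\end{algorithm}

\subsection{Approximation Analysis}

\begin{lemma}\label{lem:init}
After Line \ref{l:small} of Algorithm \ref{alg:main}, $A$ is $64$-good and $\rho(A)\leq2^{15}\beta$.
\end{lemma}
\begin{proof}
In Line \ref{l:big}, an element of $C$ stops being big, so it is paid for only once. This line therefore costs at most $4dn/W$. When it ends, $K$ has at most $W/(2d)$ big elements, and their weight is at most $W/2$.

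Since $|X|\leq2dn$, Line \ref{l:small} also costs at most $4dn/W$. When it ends, $|O\cap(X\setminus A)|\leq W/2$ by \eqref{eq:cheap}, so the small elements of $K$ have weight at most $W/2$. Hence we may take $K_{64}=K$. Finally, $8dn/W=2^{15}\beta$.
\end{proof}

The next lemma is the key step. It says that little of $K$ is left uncovered by a trial.

\begin{lemma}\label{lem:trial}
The output $A'$ of {\sc Trial}$(Y)$ and the set $Z=Y\setminus\mathcal C(A')$ satisfy
$$\rho(A'\setminus A)\leq\frac{8w(Y)}{\ell}\qquad\text{and}\qquad\sum_{e\in K\cap Z}\frac{w_e^2}{d}\leq2^{-10}\mu.$$
\end{lemma}
\begin{proof}
An element taking part in stage $j$ has residual requirement at most $4^{-j}w_e$. Since $|X_e|=t_e(A')$, each item bought for it lowers this requirement by one. So the stages cost at most $\sum_j4^{-j}w(Y)2^j/\ell\leq2w(Y)/\ell$. Line \ref{l:fin} costs at most $6w(Y)/\ell$. This proves the first bound.

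Let $Z_j$ be the set of hard elements of level $j$ in $Y$ during stage $j$. We claim that when this stage ends,
\begin{equation}\label{eq:stuck}
\sum_{e\in K\cap Z_j}w_e^2/d\leq2^{-12-j}\mu.
\end{equation}
Consider a round in which \eqref{eq:stuck} is false, and write $t_e=t_e(A')$ and $g=2^jh\geq64$. For $e\in K\cap Z_j$, draw $X_e$ one item at a time. Whatever the earlier draws were, each of the first $\lceil t_e/2\rceil$ draws lies in $O$ with probability at least $\phi_e=t_e/(4d)$. Hence $|X\cap O|$ stochastically dominates a sum of independent $0$--$1$ variables, with $\lceil t_e/2\rceil$ variables of mean $\phi_e$ for each such $e$. The mean of this sum is at least
$$\sum_{e\in K\cap Z_j}\frac{t_e^2}{8d}\geq2^{-4j-7}\sum_{e\in K\cap Z_j}\frac{w_e^2}d>2^{-19-5j}\frac L{h^4}\geq2^{-19}\frac L{g^5}.$$

Apply Lemma \ref{lem:luck} with target $\ell/2^j=L/g$ and $\Gamma=2^{21}g^4$. The product of $\Gamma$ and the mean is at least $4L/g$. By \eqref{eq:hard}, $\Gamma\phi_e\leq2^{22}g^42^{-g}\leq1$. Also $\Gamma\leq2^g$, so $\Gamma^{2L/g}\leq2^{2L}$. Therefore $|X\cap O|>\ell/2^j$ with probability at least $\min\{1/(4d),2^{-2L-1}\}$, and in that case the round buys something by \eqref{eq:cheap}. So the stage does not end while \eqref{eq:stuck} is false.

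Levels never decrease, and no item of a hard element of level at most $j$ is bought after stage $j$. Hence an element that is hard of level $j$ at the end of the trial belonged to $Z_j$ at the end of stage $j$. By \eqref{eq:stuck}, the hard elements of $K\cap Z$ contribute at most $2^{-11}\mu$ to the sum in the lemma.

The last call in Line \ref{l:fin} failed, so the easy elements of $K\cap Z$ have weight at most $\ell$. They were hard of level $0$ at $A$, so $w_e/d<6\cdot2^{-h}$ by \eqref{eq:hard}. They contribute at most $6\cdot2^{-h}\ell=6h^32^{-h}\mu\leq2^{-11}\mu$.
\end{proof}

\begin{lemma}\label{lem:batch}
Let $64\leq h\leq\beta/32$. {\sc Batch}$(U)$ runs in time $O^*(T^2)$. If it returns $(C,B)$, then $\emptyset\neq C\subseteq U$, the set $A\cup B$ covers $C$, $w(C)\leq4W$, and $\rho(B)\leq16w(C)/\ell$. It does not fail if $w(K\cap U)\geq W/4$.
\end{lemma}
\begin{proof}
The properties of the output follow from Lemmas \ref{lem:finish} and \ref{lem:trial}. Every $s_e$ stays below $2d$, and every unsuccessful trial raises $\sum_es_e$ by an integer greater than $W/32$. So there are at most $\min\{2dn,64dn/W\}$ unsuccessful trials, and the time bound follows. Now let $w(K\cap U)\geq W/4$. Then $U\neq\emptyset$, so $W\geq1$.

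{\em Case 1: $w(K\cap U_{\rm easy})\geq W/8$.} Apply Lemma \ref{lem:luck} to the elements of $K\cap U_{\rm easy}$, with $a_e=w_e$, $\phi_e=W/(dn)$ and $\Gamma=32h^3$. By \eqref{eq:par},
$$\Gamma\phi_e=32h/\beta\leq1,\qquad\Gamma\sum_ew_e\phi_e\geq\Gamma\mu/8=4\ell.$$
Since $\Gamma\leq2^h$, a sample in Line \ref{l:easy} has $w(K\cap Y)>\ell$ with probability at least $\min\{1/(dn),2^{-2L-1}\}$.

Reveal the choices for $K\cap U_{\rm easy}$ one at a time, and stop when the sampled weight first exceeds $\ell$. It is then at most $\ell+W\leq2W$, because $\ell/W=h/\beta\leq1$. The unrevealed elements of $U_{\rm easy}$ add expected weight at most $W$, so they add at most $2W$ with probability at least $1/2$. Thus, with probability at least $2^{-2L}/(4dn)$, both $w(K\cap Y)>\ell$ and $w(Y)\leq4W$. On such a sample Lemma \ref{lem:finish} succeeds.

{\em Case 2: $w(K\cap U_{\rm hard})\geq W/8$.} Summing Lemma \ref{lem:trial} over the unsuccessful trials gives, at every moment,
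$$\sum_{e\in K\cap U_{\rm hard}}w_e\frac{s_e}d\leq\frac{64dn}W\cdot2^{-10}\mu=\frac W{16}.$$
So the elements of $K\cap U_{\rm hard}$ with $s_e\geq d$ weigh at most $W/16$, and the alive elements always weigh at least $W/16$. The loop can therefore end only by returning a pair.
\end{proof}

\begin{lemma}\label{lem:phase}
If $A$ is $h$-good at the start of a phase, then $A\cup B$ is $2h$-good and $\rho(B)\leq80\beta/h$.
\end{lemma}
\begin{proof}
The returned sets $C$ are disjoint and $w(D)\leq5W$. So $\rho(B)\leq80W/\ell=80\beta/h$.

We may assume $K_h\cap\mathcal C(A)=\emptyset$, and then $K_h\subseteq U_\nu$. The set $A\cup B$ covers $D$, and weights only decrease when items are bought. So it suffices to find $K_{2h}\subseteq K_h$ with $w(K_{2h})\leq W/4$ and $p(D\cup K_{2h})\geq p(K_h)$. This is trivial if $\nu=0$.

If the phase ends with $w(D)<W$, then {\sc Batch}$(U_\nu\setminus D)$ failed. By Lemma \ref{lem:batch}, $K_{2h}=K_h\setminus D$ works.

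Otherwise, let $i$ be the index at which $w(D)$ reached $W$, so that $D\subseteq U_i$. Put $K_{2h}=(K_h\cap U_{i-1})\setminus D$. This set is empty if $i=1$. If $i>1$, it weighs less than $W/4$, because the last call for index $i-1$ failed. Let $F=K_h\setminus(U_{i-1}\cup D)$ be the part of $K_h$ that is dropped. From $w(K_h)\leq W\leq w(D)$ we get $w(F)\leq w(K_h\setminus D)\leq w(D\setminus K_h)$. With $\eta=p_{e_i}/w_{e_i}$, the order of the list gives
$$p(F)\leq\eta\,w(F)\leq\eta\,w(D\setminus K_h)\leq p(D\setminus K_h).$$
Hence $p(D\cup K_{2h})=p(K_h)-p(F)+p(D\setminus K_h)\geq p(K_h)$.
\end{proof}

So far we have used only that $O$ is feasible and that $\rho(O)\leq1$.

\begin{theorem}\label{th:core}
If some feasible set has cost at most $1$, then with high probability Algorithm \ref{alg:main} outputs a feasible set of cost at most $2^{16}\beta$. Its running time is $O^*(2^{O(dn/\beta^2)})$.
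\end{theorem}
\begin{proof}
By Lemmas \ref{lem:init} and \ref{lem:phase}, Line \ref{l:last} is reached with an $h$-good set $A$ of cost at most $2^{15}\beta+3\beta$, where $h\geq64$ and $\beta<32h$. Then
$$W\log\frac{6dn}W=\frac{L\beta}{h^2}\log(6\beta h^2)\leq\frac{32L}h\log(192h^3)\leq13L.$$
Since $W\leq dn$, the number of sets $Y$ with $|Y|\leq W$ is at most $\sum_{i\leq W}\binom{dn}i\leq(3dn/W)^W\leq2^{13L}$. There are $O(\log N)$ phases, each with at most $2n$ calls of {\sc Batch}. So the total time is $O^*(T^2)$.

Any output is feasible and has $\rho(B)\leq4$, so it costs at most $2^{16}\beta$. It remains to show that there is an output. The set $Y=K_h\setminus\mathcal C(A)$ is among those tried. If it is empty, $O$ fits the empty pattern. Otherwise let $v=\sum_{e\in Y}w_e(A)\leq W$. By the multinomial theorem,
$$\prod_{e\in Y}2^{H(w_e(A))}\leq\frac{(2dn)^v}{v!}\leq\Big(\frac{6dn}v\Big)^v\leq\Big(\frac{6dn}W\Big)^W\leq2^{13L}.$$
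By \eqref{eq:fit}, $O$ fits the merged pattern with probability at least $2^{-13L}$, and then Lemma \ref{lem:cp} succeeds.
\end{proof}

\begin{theorem}\label{th:n}
Let $0<\varepsilon\leq1/2$ and $\alpha\geq1+\varepsilon$. With high probability, a feasible solution of SCPMC within ratio $\alpha$ can be found in time $O^*(2^{O(\varepsilon^{-1}dn/\alpha^2)})$.
\end{theorem}
\begin{proof}
If $\alpha\geq2^{17}$, apply Theorem \ref{th:core} with $\beta=\lfloor\alpha/2^{17}\rfloor$ and use $\rho(O)\geq1/2$. Otherwise it suffices to achieve ratio $1+\varepsilon$ in time $O^*(2^{O(dn/\varepsilon)})$.

Try all $2^n$ candidates for $K$. For the right one, put $J=\bigcup_{e\in K}I_e$ and $O'=O\cap J$. Then $O'$ is feasible and $|J\setminus O'|\leq dn$. With $\lambda=\varepsilon/(2dn)$, let $A\subseteq J$ minimize $\rho(A)+\lambda|J\setminus A|$. Comparing $A$ with $O'$ gives $|J\setminus A|\leq1/\lambda+dn\leq3dn/\varepsilon$, so we may skip any candidate that violates this bound. Comparing $A$ with $A\cap O'$ gives $\rho(A)-\rho(A\cap O')\leq\lambda dn=\varepsilon/2$. By submodularity,
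$$\rho(A\cup O')\leq\rho(O')+\varepsilon/2\leq(1+\varepsilon)\rho(O).$$
So we enumerate the sets between $A$ and $J$, and keep the cheapest feasible one.
\end{proof}

\section{Approximation Algorithm for Few Outliers}\label{sec:z}

We now show that at a cost of about $d\rho(O)$, the number of elements can be reduced to $O(z)$.

We maintain a vector $c\geq0$ on $I$ with $c(X)\leq\rho(X)$ for all $X\subseteq I$, and numbers $u_e\geq0$. All start at zero. By submodularity, the sets with $c(X)=\rho(X)$ are closed under union. Let $A(c)$ be the largest one; it can be found by submodular minimization.

If $A(c)$ does not cover $e$, then $|I_e\setminus A(c)|\geq d_e$. To {\em raise} $e$, choose a set $G$ of $d_e$ items in $I_e\setminus A(c)$. Increase $u_e$ and all $c_i$ with $i\in G$ at the same rate, until $A(c)$ grows or $u_e$ reaches a prescribed cap. Without the cap, the step length is the minimum of $(\rho(X)-c(X))/|X\cap G|$ over the sets $X$ meeting $G$. The discrete Newton method finds it with $O(d)$ submodular minimizations. Each step enlarges $A(c)$ or caps an element, so there are at most $|I|+n$ steps.

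\begin{lemma}\label{lem:pd}
Let $\lambda\geq0$, and suppose $u_e\leq\lambda$ for all $e\notin K$. Then
$$u(E)\leq\rho(O)+z\lambda\qquad\text{and}\qquad\rho(A(c))\leq d\,(\rho(O)+z\lambda).$$
\end{lemma}
\begin{proof}
If $e\in K$, then $O$ misses at most $d_e-1$ items of $I_e$, so it meets every set $G$ used to raise $e$. Hence $u(K)\leq c(O)\leq\rho(O)$. Also $u(E\setminus K)\leq z\lambda$. Finally, $\rho(A(c))=c(A(c))\leq c(I)\leq d\,u(E)$.
\end{proof}

\begin{theorem}\label{th:z}
Let $0<\varepsilon\leq1/2$ and $\alpha\geq(1+\varepsilon)d$. With high probability, a feasible solution of SCPMC within ratio $\alpha$ can be found in time $O^*(2^{O(\varepsilon^{-3}dz/\alpha^2)})$.
\end{theorem}
\begin{proof}
If $z=0$, raise elements without a cap until all are covered. Lemma \ref{lem:pd} gives ratio $d$.

Let $z\geq1$, and use the cap $\lambda=\varepsilon/(8z)$, so that $z\lambda\leq\frac\varepsilon4\rho(O)$. Raise elements until every uncovered element has $u_e=\lambda$. Put $A=A(c)$ and $E'=E\setminus\mathcal C(A)$. Lemma \ref{lem:pd} and $d\leq\alpha/(1+\varepsilon)$ give
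\begin{equation}\label{eq:kernel}
|E'|\leq\frac{1+\varepsilon/4}{\lambda}\leq\frac{9z}\varepsilon,\qquad
\rho(A)\leq\Big(1+\frac\varepsilon4\Big)d\rho(O)\leq\Big(1-\frac\varepsilon2\Big)\alpha\rho(O).
\end{equation}
If $A$ is feasible, we are done. Otherwise put $\beta=\lfloor\varepsilon\alpha/2^{18}\rfloor$.

Suppose $\beta\geq1$. Consider the instance with elements $E'$, their items, and target $Q-p(E\setminus E')$. The part of $O$ in this instance is feasible for it and costs at most $1$. Theorem \ref{th:core} finds a feasible set $B$ for it with $\rho(B)\leq\varepsilon\alpha/4\leq\frac\varepsilon2\alpha\rho(O)$. Then $A\cup B$ is feasible for the original instance and costs at most $\alpha\rho(O)$. The exponent in the running time is $O(d|E'|/\beta^2)=O(\varepsilon^{-3}dz/\alpha^2)$.

Suppose $\beta=0$. For every $Y\subseteq E'$, start from the current $(c,u)$ and raise elements of $Y$, without a cap, until $Y$ is covered. Keep the cheapest feasible result. For $Y=K\cap E'$, the result covers $K$, and Lemma \ref{lem:pd} still applies with the same $\lambda$. So the cost bound in \eqref{eq:kernel} holds for it. There are at most $2^{9z/\varepsilon}$ choices of $Y$, and $z/\varepsilon=O(\varepsilon^{-3}dz/\alpha^2)$ because $\varepsilon\alpha<2^{18}$.
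\end{proof}

\section{Lower Bounds for SCPMC}\label{sec:lower}

In this section we return to the original form of the problem. The next lemma is the hidden-set argument of \cite{GHIM,SF}, with the number of queries made explicit.

\begin{lemma}\label{lem:hide}
Fix an instance apart from its cost function. Let $V\subseteq\mathcal S$, and suppose every feasible sub-collection contains at least $s\geq1$ members of $V$. Let $R\subseteq V$ be random, with $R\cup(\mathcal S\setminus V)$ always feasible and $\Pr[F\subseteq R]\leq\phi^{|F|}$ for all $F\subseteq V$. Let $0<\delta\leq1$ and $\alpha(1+\delta)\phi<1$. If an algorithm achieves ratio $\alpha$ with probability at least $1/2$ for every monotone submodular cost, then in the worst case it makes at least $\frac12\exp(\delta^2\phi s/3)-1$ queries.
\end{lemma}
\begin{proof}
Put $a=\lfloor(1+\delta)\phi s\rfloor$, and define
\begin{align*}
g(X)&=\min\{|X\cap V|,\ s\},\\
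g_R(X)&=\min\big\{|(X\cap V)\setminus R|+\min\{|X\cap R|,a\},\ s\big\}.
\end{align*}
Both functions are monotone and submodular, and $g_R\leq g$. Under $g$, every feasible solution costs $s$. Under $g_R$, the optimum is at most $a<s/\alpha$.

Fix $X$ and a subset $X_0\subseteq X\cap V$ of size $g(X)$. If $|X_0\cap R|\leq a$, then $g_R(X)\geq g_R(X_0)=g(X)$, so the two functions agree on $X$. Moreover,
$$\mathbb E\big[(1+\delta)^{|X_0\cap R|}\big]=\sum_{F\subseteq X_0}\delta^{|F|}\Pr[F\subseteq R]\leq\exp(\delta\phi s).$$
By Markov's inequality,
$$\Pr[g_R(X)\neq g(X)]\leq\exp(\delta\phi s)\,(1+\delta)^{-(1+\delta)\phi s}\leq\exp(-\delta^2\phi s/3).$$

Fix the random bits of an algorithm making at most $M$ queries, and run it on $g$. Except with probability $(M+1)\exp(-\delta^2\phi s/3)$ over $R$, the functions agree on all its queries and on its output. In that case it gives the same output on $g_R$, and this output is infeasible or costs $s$. Averaging over the random bits gives $(M+1)\exp(-\delta^2\phi s/3)\geq1/2$.
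\end{proof}

\begin{theorem}\label{th:lower}
Let $n,d\geq1$ and $0\leq z\leq n/2$ be integers, and let $\alpha\geq1$ and $0<\varepsilon\leq1/2$. Suppose an algorithm achieves ratio $\alpha$ with probability at least $1/2$ on all instances with parameters $n$ and $d$, unit profits, $q=1-z/n$ and a monotone submodular cost. Then its worst-case number of queries is at least
\begin{itemize}
\item[$(i)$] $\frac12\exp\big(\varepsilon^2dn/(96\alpha^2)\big)-1$, if $\alpha\leq(1-\varepsilon)d$;
\item[$(ii)$] $\frac12\exp\big(dz/(96\alpha^2)\big)-1$, if $\alpha\geq d/2$.
\end{itemize}
\end{theorem}
\begin{proof}
All sets in our instances are singletons.

$(i)$ Let $r=\lfloor(1-\varepsilon)d/\alpha\rfloor$. Then $r\geq1$, and so $r\geq d/(4\alpha)$. Give every element requirement $r$ and $r+d-1$ sets. Take $V=\mathcal S$ and $s=(n-z)r\geq nr/2$. Let $R$ contain $r$ uniformly random sets of each element, independently for different elements. Lemma \ref{lem:hide} applies with $\phi=r/d$ and $\delta=\varepsilon$, since $\alpha(1+\delta)\phi\leq1-\varepsilon^2$. We have $\phi s\geq nr^2/(2d)\geq dn/(32\alpha^2)$.

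$(ii)$ Let $k=\lfloor dz/(2\alpha)\rfloor\leq z$. If $k=0$, then $dz/\alpha^2<2$ and the claimed bound is negative. So let $k\geq1$, which gives $k\geq dz/(4\alpha)$. All requirements are one. Choose $k+z\leq n$ elements and give each of them $d$ sets; these sets form $V$. Give each other element one set outside $V$. Every feasible solution contains at least $s=k$ members of $V$.

To form $R$, take $k$ of the $k+z$ chosen elements uniformly at random, and one uniformly random set of each. Lemma \ref{lem:hide} applies with $\phi=k/(d(k+z))$ and $\delta=1$, since $2\alpha\phi<2\alpha k/(dz)\leq1$. We have $\phi s\geq k^2/(2dz)\geq dz/(32\alpha^2)$.
\end{proof}

Part $(ii)$ holds for any common requirement $r$: add $r-1$ copies of $E$ outside $V$, which leaves $d$ unchanged.

\begin{corollary}\label{cor:poly}
Let $z\leq n/2$ and $\Lambda=\log(2dn)$. The best ratio achievable for SCPMC in randomized polynomial time is
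$$\Theta\left(\min\left\{d+\sqrt{dz/\Lambda},\ \sqrt{dn/\Lambda}\right\}\right),$$
where the constant in the lower bound depends on the polynomial. If $z=O(d\Lambda)$, ratio $(1+\varepsilon)d$ is achievable for every fixed $\varepsilon>0$. If $z/(d\Lambda)\to\infty$, ratio $O(d)$ is not achievable.
\end{corollary}
\begin{proof}
Since $2^{O(\Lambda)}$ is polynomial in $N$, the upper bounds follow from Theorem \ref{th:n} with $\alpha=2\sqrt{dn/\Lambda}$, and from Theorem \ref{th:z} with $\alpha=2d+\sqrt{dz/\Lambda}$ or $\alpha=(1+\varepsilon)d$.

The instances of Theorem \ref{th:lower} have size polynomial in $dn$, so a polynomial-time algorithm makes $2^{O(\Lambda)}$ queries on them. Let $\alpha$ be its ratio. If $\alpha\leq d/2$, part $(i)$ gives $\alpha=\Omega(\sqrt{dn/\Lambda})$. If $\alpha\geq d/2$, part $(ii)$ gives $\alpha=\Omega(d+\sqrt{dz/\Lambda})$. For $\alpha=\Theta(d)$ with $\alpha\geq d$, the latter forces $z=O(d\Lambda)$.
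\end{proof}

\section{Conclusion}\label{sec:end}

We have determined, up to a constant factor in the exponent, the time needed to approximate SCPMC within any ratio bounded away from $1$ and from $d$ by a constant factor. As the ratio passes $d$, the number of elements in the exponent is replaced by the number of outliers. In polynomial time, $O(d\log(dn))$ outliers cost almost nothing, and beyond that the optimal ratio grows with the square root of their number. We have not tried to optimize the constants.

Two questions remain. First, what happens in the window $\alpha=(1\pm o(1))d$? For example, can ratio exactly $d$ be achieved for $d\geq2$ in time $O^*(F(z))$ for some function $F$? Second, can the same trade-off be attained deterministically?

\end{document}
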